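\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bt}{\mathbf t}\newcommand{\bw}{\mathbf w}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}\newcommand{\cO}{\mathcal O}

\title{How Well Conditioned Can a Shallow Neural Network Be When Solving PDEs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest condition number that any choice of biases can give to the Gram matrix of the $k$-th derivatives of $N$ one-dimensional $\ReLU^p$ neurons with weights $\pm1$. It equals $c_rN_*^{2r}(1+\cO(1/N))$, where $r=p-k+1$, $N_*$ is the number of neurons with the more frequent sign, and $c_r$ is explicit. Earlier estimates gave the order of growth for evenly spaced or quasi-uniform biases. The standard even grid turns out to be asymptotically optimal if and only if $p-k\le1$. For ReLU, this shows that a conjecture of Zhang, Zhao, Zhong and Zhou holds to leading order and fails at the next order. We also find the optimal constant for the Deep Ritz Method with variable coefficients. The main tool is a sharp bound for the geometric mean of the peaks of a periodic function.
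\end{abstract}

\section{Introduction}
Neural networks (NNs) have become a common ansatz for partial differential equations (PDEs), notably in Physics-Informed Neural Networks (PINNs)~\cite{pinn} and the Deep Ritz Method (DRM)~\cite{drm}. Approximation theory describes what this ansatz can represent, but what can be computed also depends on conditioning. For a shallow neural network (SNN) with a frozen hidden layer and a linear PDE, both methods lead to a linear system with a Gram matrix. Its condition number $\kappa$ governs the amplification of rounding errors and the speed of gradient descent.

He, Liang, Zhao and Zhong~\cite{he} analyzed this matrix for the $k$-th derivatives of $N$ $\ReLU^p$ neurons on an interval. Put $r=p-k+1$. For evenly spaced biases, their Theorem~3.7 shows that the eigenvalue ratio $\lambda_j/\lambda_N$ has order $(N/j)^{2r}$, so that $\kappa=\Theta(N^{2r})$. When the biases are moved by $o(1/N)$, their Theorem~3.6 gives the weaker bound $\kappa=\Omega(N^{2r-1})$. Sampled or trained biases need not satisfy either hypothesis, and one may ask whether some other arrangement does better. For ReLU, Zhang, Zhao, Zhong and Zhou~\cite[remark after Theorem~2]{zhang} pointed out the difficulty of a sharp lower bound for uneven biases, and conjectured that even spacing gives the smallest condition number.

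We solve this extremal problem asymptotically for all $p$ and $k$. Our contributions are the following.
\begin{itemize}
\item \textbf{The optimal condition number.} For every pattern of signs,
\[
\inf_{\bb\in\R^N}\kappa=c_rN_*^{2r}\bigl(1+\cO(1/N)\bigr),
\]
where $N_*\ge N/2$ counts the more frequent sign and $c_r$ is given in~\eqref{eq_constants}. Moreover, $\lambda_j/\lambda_N\ge C^{-1}(N/j)^{2r}$ for all $j$ and all biases (Theorem~\ref{thm_main}).
\item \textbf{A threshold for the even grid.} The grid used in~\cite{he,zhang} attains $c_r$ exactly when $r\le2$. For $r\ge3$ it loses a constant factor, which grows faster than exponentially in $r$ (Theorem~\ref{thm_even}).
\item \textbf{Variable coefficients.} For DRM with diffusion coefficient $D$, we find the optimal constant. It is approached by biases with density proportional to $D^{1/(2p-1)}$ on a subinterval (Theorem~\ref{thm_variable}).
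\end{itemize}

Section~\ref{sec_related} discusses earlier work. Section~\ref{sec_main} contains the results for constant coefficients, and Section~\ref{sec_general} treats general elliptic operators. Section~\ref{sec_conclusion} concludes. The longer proofs and the explicit computations are in the appendices.

\section{Related Works}\label{sec_related}
\subsection{Classical methods}
A one-dimensional $\ReLU^p$ network is a spline written in the truncated power basis. On an infinite uniform grid, splines can be studied by Fourier analysis. We borrow the cardinal interpolant, the Euler spline and the exponential splines from Schoenberg's theory~\cite{schoenberg}. For a fixed nonuniform grid, Novikov~\cite{novikov} expressed the worst-case cost of interpolating $\ell^2$ data through a matrix eigenvalue. Letting the nodes move leads to the smoothest interpolation problem studied by Pinkus~\cite{pinkus}. Proposition~\ref{prop_peaks} below is a bound of this free-node type. Its proof follows rearrangements through successive integrations, an idea familiar from Korneichuk's work~\cite{korneichuk}, and combines this with the Pr\'ekopa--Leindler inequality. The boundary effect in Theorem~\ref{thm_even} resembles the outlier frequencies of isogeometric analysis~\cite{cottrell}.

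\subsection{Conditioning of neural network representations}
Hong et al.~\cite{hong} obtained $\lambda_j=\Theta(Nj^{-4})$ for ReLU on a uniform grid. Zhang et al.~\cite{zhang} proved $\kappa=\Omega(N^3)$ for quasi-evenly spaced biases, and He et al.~\cite{he} extended both results to $\ReLU^p$ and its derivatives. For nonuniform ReLU breakpoints, Cai et al.~\cite{cai} gave upper bounds for $\kappa$ in terms of the smallest gap.

More recently, X.~Liu, Mao and Xu~\cite{sphere} treated spheres of any dimension, and Y.~Liu, Mao and Xu~\cite{domain} treated smoothly localized neurons on bounded domains. Their bounds depend on the configuration and are sharp in order for antipodally quasi-uniform parameters, with unspecified constants. Our setting is that of~\cite{he}, so it is one-dimensional. Within it, we optimize over all configurations and identify the leading constant. Estimates up to constant factors cannot decide which configurations are best.

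\section{$\ReLU^p$ Neural Networks with Arbitrary Biases}\label{sec_main}
\subsection{Gram matrices of PINN and DRM}
Let $\sigma=\ReLU^p$ with $p\ge1$, let $0\le k\le p$, and put $r=p-k+1$. For $\bw\in\{\pm1\}^N$ and $\bb\in\R^N$, the Gram matrix of~\cite{he} is
\[
[\bG^{(k)}_\sigma]_{i,j}=\int_{-1}^1w_i^kw_j^k\,\sigma^{(k)}(w_ix-b_i)\,\sigma^{(k)}(w_jx-b_j)\,dx .
\]
For the Poisson equation, DRM corresponds to $k=1$ and PINN to $k=2$. Boundary regularization adds a matrix $\eta\bB^\top\bB$ with $\eta\ge0$ and $\bB\in\R^{2\times N}$. Eigenvalues are listed in descending order, and $\kappa=\lambda_1/\lambda_N$, with $\kappa=\infty$ for a singular matrix. Unless stated otherwise, constants depend only on $r$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(0,\infty)$.

Define
\[
\phi_t(s)=\frac{(t-s)_+^{r-1}}{(r-1)!},\qquad K(t,t')=\int_0^\infty\phi_t(s)\phi_{t'}(s)\,ds,
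\]
where $z_+^0$ is the indicator of $z>0$. The kernel $K$ is nonnegative, nondecreasing in each variable, and homogeneous of degree $2r-1$. For \emph{knots} $0<t_1\le\dots\le t_n$ and $\ba\in\R^n$, set
\[
\bA(\bt)=[K(t_i,t_j)]_{i,j=1}^n,\qquad u_\ba=\sum_ia_i\phi_{t_i},\qquad\text{so that}\quad \ba^\top\bA(\bt)\ba=\|u_\ba\|^2 .
\]
The substitution $s=1-w_ix$ shows that neurons with a common sign and with $b_i\in[-1,1)$ have Gram matrix $(p!)^2\bA(\bt)$, where $t_i=1-b_i$. If $f$ is locally in $H^r$ and $f^{(j)}(0)=0$ for $j<r$, Taylor's formula gives
\begin{equation}\label{eq_taylor}
\sum_ia_if(t_i)=\int_0^\infty u_\ba f^{(r)}\,ds .
\end{equation}

Let $\nu_r$ be the largest eigenvalue of the integral operator with kernel $K$ on $L^2(0,1)$. This is the squared norm of $r$-fold integration. Our constants are
\begin{equation}\label{eq_constants}
\gamma_r=\frac{2}{\pi^{2r}}\sum_{m=0}^\infty\frac1{(2m+1)^{2r}},\qquad c_r=\frac{\nu_r}{\gamma_r}.
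\end{equation}
For example, $\gamma_1=1/4$ and $c_1=16/\pi^2$. Also $\gamma_2=1/48$ and $c_2=48/\omega^4\approx3.88$, where $\omega$ is the least positive root of $\cos\omega\cosh\omega=-1$.

\subsection{Oscillation and the spacing of the knots}
The main difficulty is to show, without losing a constant factor, that crowded knots force a small eigenvalue however irregular they are. We derive this from the following inequality.

\begin{proposition}\label{prop_peaks}
Let $f\in H^r_{\rm loc}(\R)$ be real and $\ell$-periodic. Suppose that $f$ vanishes at $z_1<\dots<z_n<z_{n+1}=z_1+\ell$, and let $M_i=\max_{[z_i,z_{i+1}]}|f|$. Then
\begin{equation}\label{eq_peaks}
\Bigl(\prod_{i=1}^nM_i\Bigr)^{2/n}\le\gamma_r\Bigl(\frac{\ell}{n}\Bigr)^{2r-1}\frac1n\int_0^\ell|f^{(r)}|^2\,ds .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app_peaks}.\end{proof}

Equality holds, with $\ell=n$ even, for the Euler spline $\sum_{m\ge0}(2m+1)^{-2r}\cos((2m+1)\pi s)$. Applying~\eqref{eq_peaks} to an interpolant of alternating data gives a local statement about networks.

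\begin{lemma}\label{lem_crowded}
There is an integer $C_0$ with the following property. If $h>0$ and $l<l'$ satisfy $t_{l'}-t_l<h(l'-l-C_0)$, then there is a vector $\ba$ supported on $\{l,\dots,l'\}$ such that $u_\ba$ vanishes outside $[t_l,t_{l'}]$ and
\[
\|u_\ba\|^2<\gamma_rh^{2r-1}|\ba|^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app_crowded}.\end{proof}

In the other direction, an even grid that starts a few steps away from the origin allows interpolation with the same constant.

\begin{lemma}\label{lem_interp}
There is an integer $T$ such that, for every $n$ and $\ba\in\R^n$, some $F\in H^r(\R)$ vanishes on $(-\infty,0]$ and satisfies
\[
F(T+i)=a_i\ \ (1\le i\le n),\qquad\|F^{(r)}\|^2\le|\ba|^2/\gamma_r,\qquad\|F\|_{H^r}\le C|\ba| .
\]
Consequently $\lambda_n(\bA(T+1,\dots,T+n))\ge\gamma_r$.
\end{lemma}
\begin{proof}See Appendix~\ref{app_interp}.\end{proof}

\subsection{Eigenvalue ratios and the optimal condition number}
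\begin{theorem}\label{thm_main}
There is a constant $C$, depending only on $r$, such that the following holds. Let $\bw\in\{\pm1\}^N$, let $N_*$ be the number of occurrences of its more frequent sign, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\bG^{(k)}_\sigma$.
\begin{enumerate}
\item[(i)] For every $\bb\in\R^N$ and every integer $0\le q<N$,
\[
\lambda_1\ge c_r\bigl(N_*-C(q+1)\bigr)_+^{2r}\,\lambda_{N-q}.
\]
\item[(ii)] If the $i$-th neuron of each sign has bias $1-(T+i)/(T+N_*)$, then
\[
\kappa(\bG^{(k)}_\sigma)\le c_r(N_*+C)^{2r}.
\]
\item[(iii)] For every $\bb\in\R^N$ and $1\le j\le N$, we have $\lambda_j\ge C^{-1}(N/j)^{2r}\lambda_N$.
\end{enumerate}
In particular,
\begin{equation}\label{eq_main}
c_r(N_*-C)_+^{2r}\le\inf_{\bb\in\R^N}\kappa(\bG^{(k)}_\sigma)\le c_r(N_*+C)^{2r}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app_main}.\end{proof}

Even for quasi-evenly spaced biases, \eqref{eq_main} gains a factor $N$ over~\cite[Theorem~3.6]{he}. The order in (iii) is attained by the even grid~\cite[Theorem~3.7]{he}. Part (i) also shows that discarding the $o(N)$ smallest eigenvalues, as in a truncated singular value decomposition, does not lower the optimal leading constant. Boundary regularization does not lower it either.

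\begin{corollary}
Let $r=p$ for DRM and $r=p-1$ for PINN. For all signs, all biases and all $\eta\ge0$,
\[
\kappa(\bG^{(k)}_\sigma+\eta\bB^\top\bB)\ge c_r(N_*-3C)_+^{2r}.
\]
\end{corollary}
\begin{proof}
We may assume $C\ge1$ and $N\ge3$. The added matrix is positive semidefinite of rank at most two. The sum therefore has largest eigenvalue at least $\lambda_1$ and smallest eigenvalue at most $\lambda_{N-2}$. Apply Theorem~\ref{thm_main}(i) with $q=2$.
\end{proof}

\subsection{Optimality of evenly spaced biases}
Take $\bw=(1,\dots,1)$. Let $\kappa_N^{\min}$ be the infimum in~\eqref{eq_main}, and let $\kappa_N^{\rm even}$ be the condition number for the grid $b_i=-1+2(i-1)/N$ of~\cite{he,zhang}.

\begin{theorem}\label{thm_even}
The limit $\rho_r=\lim_{N\to\infty}\kappa_N^{\rm even}/\kappa_N^{\min}$ exists and is finite.
\begin{enumerate}
\item[(i)] If $r\le2$, then $\rho_r=1$. For $r=2$, more precisely,
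\[
1+\frac{3}{5N}-\cO(N^{-2})\le\frac{\kappa_N^{\rm even}}{\kappa_N^{\min}}\le1+\cO(N^{-1}).
\]
\item[(ii)] If $r\ge3$, then $\rho_r>1$. Moreover, $\rho_r\ge2(2r-1)((r-1)!)^2\pi^{-2r}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_even}.\end{proof}

The conjecture of~\cite{zhang} concerns $r=2$. By (i), no choice of biases improves on their grid by more than a factor $1+\cO(1/N)$. A gain of this order is obtained by shortening the cell next to $x=1$. Part (ii) applies to DRM with $p\ge3$ and to PINN with $p\ge4$. The loss there comes from the boundary: by Lemma~\ref{lem_interp}, deleting the $T$ neurons nearest to $x=1$ restores the constant $c_r$.

\section{General Elliptic Operators}\label{sec_general}
Consider DRM for $Lu=-(Du')'+cu$ on $(-1,1)$, where $D\in C^{p-1}[-1,1]$ is positive and $c\in L^\infty(-1,1)$ is nonnegative. With $\bw=(1,\dots,1)$, the Gram matrix is $\bG_L=[\mathcal G(b_i,b_j)]$, where
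\[
\mathcal G(b,b')=\int_{-1}^1\bigl(D(x)\sigma'(x-b)\sigma'(x-b')+c(x)\sigma(x-b)\sigma(x-b')\bigr)\,dx .
\]
Put $\varrho=D^{1/(2p-1)}$. For $0<\ell\le2$, let $\Phi(\ell)=\int_{1-\ell}^1\varrho\,dx$, and let $\nu(\ell)$ be the largest eigenvalue of the integral operator with kernel $(p!)^{-2}\mathcal G$ on $L^2((1-\ell,1),\varrho\,dx)$.

\begin{theorem}\label{thm_variable}
With this notation,
\[
\lim_{N\to\infty}N^{-2p}\inf_{\bb\in[-1,1)^N}\kappa(\bG_L)=\inf_{0<\ell\le2}\frac{\nu(\ell)}{\gamma_p\Phi(\ell)^{2p}} .
\]
For each fixed $\ell$, the biases defined by $\Phi(1-b_i)=\Phi(\ell)(T+i)/(T+N+1)$ satisfy
\[
\kappa(\bG_L)\le(1+o(1))\frac{\nu(\ell)}{\gamma_p\Phi(\ell)^{2p}}N^{2p}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_variable}.\end{proof}

The reaction coefficient affects the constant and the choice of $\ell$. The shape of the bias density depends only on $D$.

\section{Discussion and Conclusion}\label{sec_conclusion}
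The ill-conditioning found in~\cite{he} cannot be avoided by moving the biases. The lower bound in~\eqref{eq_main} holds for every sample of a random initialization and after any training of the biases. An even grid with a short gap at the boundary attains it to leading order. Splitting the neurons equally between the two orientations gains a factor $4^r$ asymptotically, and no sign pattern gains more.

Our results concern one dimension and weights $\pm1$, so they do not cover rescaled neurons or other preconditioners. We have not determined the best constant in Theorem~\ref{thm_main}(iii) for $j\ge2$, nor the exact minimizers for finite $N$.

\appendix
\section{Proofs}
\subsection{Proof for Proposition~\ref{prop_peaks}}\label{app_peaks}
We use the Pr\'ekopa--Leindler inequality~\cite{gardner} in the following form, which follows from the two-function version by induction. If $g,g_1,\dots,g_m\ge0$ are integrable on $\R$ and
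\[
\prod_ig_i(s_i)^{1/m}\le g\Bigl(\frac1m\sum_is_i\Bigr)\quad\text{for all }s_1,\dots,s_m,
\]
then $\prod_i(\int g_i)^{1/m}\le\int g$.

By scaling, assume $\ell=n$. Let $f_*$ be the decreasing rearrangement of $|f^{(r)}|$ on $(0,n)$. On $[0,\frac12]$ define
\[
(Vg)(\tau)=\int_0^\tau g(\tfrac12-s)\,ds,\qquad\Psi_r(\tau)=f_*(n-2n\tau),\qquad\Psi_j=V\Psi_{j+1}\quad(0\le j<r).
\]
For $j<r$ the function $\Psi_j$ is continuous, nonnegative and nondecreasing. Also
\begin{equation}\label{eq_psi}
\int_0^{1/2}\Psi_r^2=\frac1{2n}\int_0^n|f^{(r)}|^2 .
\end{equation}

A \emph{chain for $f^{(j)}$} is a family of $n$ triples $(x_i^-,y_i,x_i^+)$ with $f^{(j)}(y_i)=0$ and
\[
x_1^-\le y_1\le x_1^+\le x_2^-\le y_2\le x_2^+\le\dots\le x_n^+\le x_1^-+n .
\]
Indices are extended periodically. The \emph{width} of the chain is $\tau=\frac1{2n}\sum_i(x_i^+-x_i^-)\in[0,\frac12]$. We claim that for $0\le j<r$, every chain for $f^{(j)}$ satisfies
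\begin{equation}\label{eq_chain}
\prod_{i=1}^n\bigl|f^{(j)}(x_i^-)f^{(j)}(x_i^+)\bigr|^{1/(2n)}\le\Psi_j(\tau).
\end{equation}

For $j=r-1$, bound the geometric mean by the arithmetic mean and integrate $f^{(r)}$ from $y_i$ to $x_i^\pm$. The intervals $[x_i^-,x_i^+]$ do not overlap, so the left side is at most
\[
\frac1{2n}\sum_i\int_{x_i^-}^{x_i^+}|f^{(r)}|\le\frac1{2n}\int_0^{2n\tau}f_*=\Psi_{r-1}(\tau).
\]

Now let $j\le r-2$ and assume the claim for $j+1$. We may suppose that the left side of~\eqref{eq_chain} is nonzero, so $x_i^-<y_i<x_i^+$. Let $\zeta_i$ maximize $|f^{(j)}|$ on $[y_i,y_{i+1}]$. It is an interior point and $f^{(j)}\in C^1$, so $f^{(j+1)}(\zeta_i)=0$. Replace $x_i^+$ by $\min(x_i^+,\zeta_i)$ and $x_{i+1}^-$ by $\max(x_{i+1}^-,\zeta_i)$. This does not decrease the left side of~\eqref{eq_chain} and does not increase $\tau$. We may therefore assume $x_i^+\le\zeta_i\le x_{i+1}^-$.

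Put $d_i^\pm=|x_i^\pm-y_i|$. Take any $s_i^\pm\in[0,d_i^\pm]$, and let $\bar s\in[0,\tau]$ be the mean of these $2n$ numbers. The triples $(y_i+s_i^+,\ \zeta_i,\ y_{i+1}-s_{i+1}^-)$ form a chain for $f^{(j+1)}$ of width $\frac12-\bar s$. Hence
\[
\prod_{i,\pm}\bigl|f^{(j+1)}(y_i\pm s_i^\pm)\bigr|^{1/(2n)}\le\Psi_{j+1}(\tfrac12-\bar s).
\]
This is the Pr\'ekopa--Leindler hypothesis for the $2n$ functions $|f^{(j+1)}(y_i\pm s)|$ on $[0,d_i^\pm]$ and the function $\Psi_{j+1}(\frac12-s)$ on $[0,\tau]$, all extended by zero. We obtain
\[
\prod_{i,\pm}|f^{(j)}(x_i^\pm)|^{1/(2n)}\le\prod_{i,\pm}\Bigl(\int_0^{d_i^\pm}|f^{(j+1)}(y_i\pm s)|\,ds\Bigr)^{1/(2n)}\le\int_0^\tau\Psi_{j+1}(\tfrac12-s)\,ds,
\]
which is~\eqref{eq_chain}.

Apply~\eqref{eq_chain} with $j=0$, $y_i=z_i$, and $x_i^+=x_{i+1}^-$ a maximum point of $|f|$ on $[z_i,z_{i+1}]$. The width is $\frac12$, so $(\prod_iM_i)^{1/n}\le(V^r\Psi_r)(\frac12)$.

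Let $\omega_m=(2m+1)\pi$. The functions $e_m(\tau)=2\sin\omega_m\tau$, $m\ge0$, form an orthonormal basis of $L^2(0,\frac12)$. They satisfy $Ve_m=(-1)^m\omega_m^{-1}e_m$ and $|e_m(\frac12)|=2$. Since $V$ is bounded from $L^2$ to $C[0,\frac12]$, we can expand $\Psi_r$ in this basis and evaluate termwise. The Cauchy--Schwarz inequality and~\eqref{eq_psi} give
\[
(V^r\Psi_r)(\tfrac12)^2\le4\sum_{m\ge0}\omega_m^{-2r}\int_0^{1/2}\Psi_r^2=\frac{\gamma_r}{n}\int_0^n|f^{(r)}|^2 .
\]
This proves~\eqref{eq_peaks}.\qed

\subsection{Proof for Lemma~\ref{lem_crowded}}\label{app_crowded}
We first show that a function can be cut off near a group of zeros without increasing the norm of its $r$-th derivative.

\begin{lemma}\label{lem_cut}
There is an integer $T\ge1$ with the following property. Let $0<\ell\le r$, and let $f\in H^r(0,\ell)$ have $r$ distinct zeros in $[0,\ell]$. Then some $\tilde f\in C^\infty[0,\infty)$ vanishes on $[T,\infty)$ and satisfies
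\[
\tilde f^{(j)}(0)=f^{(j)}(0)\quad(j<r),\qquad\|\tilde f^{(r)}\|\le\|f^{(r)}\|_{L^2(0,\ell)} .
\]
\end{lemma}
\begin{proof}
First let $\ell=1$. By Rolle's theorem each $f^{(j)}$ with $j<r$ has a zero in $[0,1]$. Repeated integration gives $|f^{(j)}(0)|\le\|f^{(r)}\|_{L^2(0,1)}$. Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and put $\chi_j(s)=s^j\chi(s)/j!$. For $R\ge1$, the function
\[
\tilde f(s)=\sum_{j<r}f^{(j)}(0)R^j\chi_j(s/R)
\]
has the required derivatives at $0$, and
\[
\|\tilde f^{(r)}\|\le\sum_{j<r}|f^{(j)}(0)|R^{j-r+1/2}\|\chi_j^{(r)}\|\le CR^{-1/2}\|f^{(r)}\|_{L^2(0,1)} .
\]
Fix a positive integer $R\ge C^2$. For general $\ell$, scaling gives a function that vanishes beyond $R\ell$. Take $T=rR$.
\end{proof}

We now prove Lemma~\ref{lem_crowded} with $C_0=2T+4r$. By homogeneity, assume $h=1$. If two knots of the block coincide, the difference of the corresponding coordinate vectors works. So assume that they are distinct. Pass to a minimal block of consecutive knots that still satisfies the hypothesis, and relabel it $t_0<\dots<t_n$. Then $t_n-t_0<n-C_0$, so $n>C_0$. By minimality, $t_n-t_r$ and $t_{n-r}-t_0$ are at least $n-r-C_0$. Thus
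\begin{equation}\label{eq_ends}
t_r-t_0<r,\qquad t_n-t_{n-r}<r .
\end{equation}

Let $\mathcal A$ be the space of $\ba\in\R^{n+1}$ with $\sum_ia_iP(t_i)=0$ for all polynomials $P$ of degree less than $r$. For $\ba\in\mathcal A$, the function $u_\ba$ vanishes outside $[t_0,t_n]$. Suppose, for a contradiction, that $\|u_\ba\|^2\ge\gamma_r|\ba|^2$ on $\mathcal A$. Then $u_\ba\mapsto\sum_i(-1)^ia_i$ is a well-defined linear functional, represented by some $g\in L^2(0,\infty)$ with $\|g\|^2\le(n+1)/\gamma_r$.

Let $f_0(t)=\int_0^\infty\phi_tg\,ds$. The vector $((-1)^i-f_0(t_i))_i$ is orthogonal to $\mathcal A$, so it consists of the values of a polynomial of degree less than $r$. Adding this polynomial to $f_0$ gives a function $f$ with
\[
f(t_i)=(-1)^i\quad(0\le i\le n),\qquad f^{(r)}=g .
\]

The function $f$ has $r$ distinct zeros in each of $[t_0,t_r]$ and $[t_{n-r},t_n]$. By~\eqref{eq_ends}, we can apply Lemma~\ref{lem_cut} to the right of $t_{n-r}$ and, after reflection, to the left of $t_r$. The resulting $\tilde f\in H^r(\R)$ equals $f$ on $[t_r,t_{n-r}]$, vanishes outside $I=(t_r-T,t_{n-r}+T)$, and satisfies $\int_I|\tilde f^{(r)}|^2\le(n+1)/\gamma_r$.

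Extend $\tilde f|_I$ periodically. Select as zeros the left endpoint of $I$ and one zero in each $(t_i,t_{i+1})$ with $r\le i<n-r$. There are $n'=n+1-2r$ of them per period, and $|\tilde f|$ reaches $1$ between any two consecutive ones. Proposition~\ref{prop_peaks} gives $1\le(|I|/n')^{2r-1}(n+1)/n'$. Therefore
\[
t_n-t_0+2T\ge|I|\ge n'\Bigl(\frac{n'}{n+1}\Bigr)^{1/(2r-1)}\ge\frac{(n+1-2r)^2}{n+1}\ge n+1-4r .
\]
This contradicts $t_n-t_0<n-C_0$.\qed

\subsection{Proof for Lemma~\ref{lem_interp}}\label{app_interp}
Extend $\ba$ by zero to $\mathbb Z$. Let $\hat a(\xi)=\sum_ja_je^{-\mathrm ij\xi}$ and $S(\xi)=\sum_{m\in\mathbb Z}(\xi+2\pi m)^{-2r}$. On $(0,2\pi)$ the function $S$ is convex and symmetric about $\pi$, so $S\ge S(\pi)=\gamma_r$. Consider the cardinal interpolant
\[
F_0(s)=\frac1{2\pi}\int_\R\hat a(\xi)\frac{\xi^{-2r}}{S(\xi)}e^{\mathrm is\xi}\,d\xi .
\]
It is real, and $\|F_0\|_{H^r}\le C|\ba|$ because $\xi^{-2r}/S(\xi)\le\min(1,\xi^{-2r}/\gamma_r)$. Summing over periods gives $F_0(j)=a_j$ for $j\in\mathbb Z$, and
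\[
\int_\R|F_0^{(r)}|^2=\frac1{2\pi}\int_0^{2\pi}\frac{|\hat a|^2}{S}\le\frac{|\ba|^2}{\gamma_r}.
\]
Since $F_0$ has at least $r$ zeros in $[-r,0]$, Lemma~\ref{lem_cut} lets us modify it on $(-\infty,0)$ so that it vanishes on $(-\infty,-T]$, without increasing this integral. Integration from $-T$ bounds the lower derivatives on $[-T,0]$ by $C|\ba|$. Translating by $T$ gives $F$. Finally, \eqref{eq_taylor} with $t_i=T+i$ yields $|\ba|^2\le\|u_\ba\|\,|\ba|/\sqrt{\gamma_r}$.\qed

\subsection{Proof for Theorem~\ref{thm_main}}\label{app_main}
\emph{Step 1: the largest eigenvalue.} For integers $m\ge0$ and for $h>0$,
\begin{align}
t_i\ge h(i-m)\ \text{ for all }i&\quad\Longrightarrow\quad\lambda_1(\bA(\bt))\ge\nu_rh^{2r-1}(n-m)_+^{2r},\label{eq_toplow}\\
t_i=h(i+m)\ \text{ for all }i&\quad\Longrightarrow\quad\lambda_1(\bA(\bt))\le\nu_rh^{2r-1}(n+m+1)^{2r}.\label{eq_topup}
\end{align}
To see this, scale to $h=1$. For disjoint unit intervals $I_i$, the matrix $\bA(\bt)$ has the same norm as the integral operator whose kernel is $K(t_i,t_j)$ on $I_i\times I_j$ and zero elsewhere. For~\eqref{eq_toplow} take $I_i=(i-m-1,i-m)$, so that this step kernel dominates $K$ on $(0,n-m)^2$. For~\eqref{eq_topup} take $I_i=(i+m,i+m+1)$, so that it is dominated by $K$ on $(0,n+m+1)^2$. Operator norms are monotone on nonnegative kernels, and $K$ has norm $\nu_r\ell^{2r}$ on $L^2(0,\ell)$.

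\medskip\noindent\emph{Step 2: the spacing.} Put $C_1=C_0+2$. If $0\le q<n$ and $\lambda_{n-q}(\bA(\bt))\ge\gamma_rh^{2r-1}$, then
\begin{equation}\label{eq_spacing}
t_{l'}-t_l\ge h\bigl(l'-l-C_1(q+1)\bigr)\qquad\text{for all }l\le l' .
\end{equation}
Indeed, let $\Delta_i=i-t_i/h$, so that $\Delta_{i+1}-\Delta_i\le1$. Suppose that $\Delta_{l'}-\Delta_l>C_1(q+1)$. Let $l_1$ be the first index after $l$ with $\Delta_{l_1}-\Delta_l>C_0$. Then $l_1<l'$ and $\Delta_{l_1+1}\le\Delta_l+C_1$. Restarting from $l_1+1$ and repeating, we find $q+1$ disjoint blocks to which Lemma~\ref{lem_crowded} applies. The resulting vectors are mutually orthogonal, and so are their functions $u_\ba$. The Rayleigh quotient of $\bA(\bt)$ is thus below $\gamma_rh^{2r-1}$ on a space of dimension $q+1$. This contradicts the min--max principle.

\medskip\noindent\emph{Step 3: part (i).} We may assume $\lambda_{N-q}=(p!)^2\gamma_rh^{2r-1}$ with $h>0$. The null space of $\bG_\sigma^{(k)}$ then has dimension at most $q$. If $b_i\notin[-1,1)$, then $\sigma^{(k)}(w_ix-b_i)$ is a polynomial of degree less than $r$ on $(-1,1)$, possibly zero. So there are at most $r+q$ such neurons. Delete them and keep only the more frequent sign. What remains is a principal submatrix $(p!)^2\bA(\bt)$ of size $n\ge N_*-r-q$.

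If $n\le q$, then (i) is trivial for $C\ge r+2$. Otherwise Cauchy interlacing gives $\lambda_{n-q}(\bA(\bt))\ge\gamma_rh^{2r-1}$. By~\eqref{eq_spacing} with $l=1$, we have $t_i\ge h(i-1-C_1(q+1))$. Interlacing and~\eqref{eq_toplow} now give
\[
\lambda_1\ge(p!)^2\nu_rh^{2r-1}\bigl(n-1-C_1(q+1)\bigr)_+^{2r}.
\]
This is (i) with $C=C_1+r+1$.

\medskip\noindent\emph{Step 4: part (ii).} All the biases lie in $[0,1)$, so neurons of opposite signs are orthogonal and the matrix is block diagonal. The larger block is a multiple of $\bA(T+1,\dots,T+N_*)$, and the smaller block is a principal submatrix of the larger. Lemma~\ref{lem_interp} and~\eqref{eq_topup} give $\kappa\le c_r(N_*+T+1)^{2r}$.

\medskip\noindent\emph{Step 5: part (iii).} Assume $\lambda_N>0$ and take $\bt,n,h$ from Step~3 with $q=0$, so that $N\le2n+2r$. Let $m=\lfloor n/(3j)\rfloor$. If $m<2C_1$, then $N/j$ is bounded and (iii) follows from $\lambda_j\ge\lambda_N$. Otherwise $m\ge N/(Cj)$, and~\eqref{eq_spacing} gives $t_{i+m}-t_i\ge hm/2$.

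Split the first $3jm$ knots into $j$ consecutive blocks of $3m$ knots. For block $\alpha$, choose a smooth $f_\alpha$ that equals $1$ on the interval spanned by the middle $m$ knots and falls to $0$ within distance $hm/2$ on either side. Rescaling a fixed profile gives $\|f_\alpha^{(r)}\|^2\le C(hm)^{1-2r}$, and the supports do not overlap.

Let $\ba$ equal a constant $v_\alpha$ on the middle third of block $\alpha$ and vanish elsewhere. Such vectors form a space of dimension $j$. With $f=\sum_\alpha v_\alpha f_\alpha$, identity~\eqref{eq_taylor} gives
\[
|\ba|^4\le\|u_\ba\|^2\|f^{(r)}\|^2\le C(hm)^{1-2r}m^{-1}|\ba|^2\|u_\ba\|^2 .
\]
Hence $\lambda_j\ge(p!)^2C^{-1}h^{2r-1}m^{2r}$, which proves (iii).\qed

\subsection{Proof for Theorem~\ref{thm_even}}\label{app_even}
By homogeneity, $\kappa_N^{\rm even}=\kappa(\bA_N)$ with $\bA_N=\bA(1,\dots,N)$. By~\eqref{eq_toplow} and~\eqref{eq_topup},
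\[
\nu_rN^{2r}\le\lambda_1(\bA_N)\le\nu_r(N+1)^{2r}.
\]
The numbers $\lambda_N(\bA_N)$ decrease to
\[
\beta_r=\inf\Bigl\{\Bigl\|\sum_{i\ge1}a_i\phi_i\Bigr\|^2:\ \ba\text{ finitely supported},\ |\ba|=1\Bigr\}.
\]
Apply~\eqref{eq_taylor} to $f=\sum_ia_i\chi(\cdot-i)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$ and $\chi(0)=1$. This shows $\beta_r>0$. By~\eqref{eq_main}, the limit $\rho_r$ exists and equals $\gamma_r/\beta_r$. By its definition $\rho_r\ge1$.

\medskip\noindent\emph{Part (i).} For $r=1$, let $v_i$ be the value of $u_\ba$ on $(i-1,i)$. Then $a_i=v_i-v_{i+1}$, so $|\ba|^2\le4\|u_\ba\|^2$ and $\beta_1\ge\gamma_1$.

For $r=2$, take the knots $t_i=i-\delta$ with $\delta\in\{0,\frac15\}$. Put $t_0=0$, let $v_i$ be the slope of $u_\ba$ on $(t_{i-1},t_i)$, and set $v_{N+1}=0$. Then $a_i=v_{i+1}-v_i$. An affine function of slope $v$ has squared $L^2$ norm at least $v^2\ell^3/12$ on an interval of length $\ell$. Since $(1-\delta)^3\ge\frac12$,
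\[
|\ba|^2\le2v_1^2+4\sum_{i\ge2}v_i^2\le48\|u_\ba\|^2 .
\]
The case $\delta=0$ gives $\kappa_N^{\rm even}\le c_2(N+1)^4$. With~\eqref{eq_main}, this proves the upper bound and $\rho_2=1$.

For $\delta=\frac15$ we have $t_i\le(1-\frac1{5N})i$. Monotonicity and homogeneity of $K$, after rescaling the knots into $(0,2]$, give
\[
\kappa_N^{\min}\le48\Bigl(1-\frac1{5N}\Bigr)^3\lambda_1(\bA_N).
\]
Now test $\bA_N$ on the piecewise linear function $u_\ba$ with $u_\ba(i)=(-1)^i\sin(\pi i/N)$ for $0\le i\le N$ and $u_\ba=0$ beyond $N$. With $\Sigma=\sum_{i=1}^{N-1}\sin^2(\pi i/N)$,
\[
\|u_\ba\|^2=\tfrac13\bigl(2-\cos\tfrac\pi N\bigr)\Sigma,\qquad|\ba|^2\ge\bigl(2+2\cos\tfrac\pi N\bigr)^2\Sigma .
\]
So $48\lambda_N(\bA_N)\le1+\cO(N^{-2})$, and the lower bound in (i) follows.

\medskip\noindent\emph{Part (ii).} We have $\beta_r\le K(1,1)=1/((2r-1)((r-1)!)^2)$ and $\gamma_r\ge2\pi^{-2r}$. This gives the stated bound on $\rho_r$. The bound exceeds $1.47$ at $r=7$ and increases from there on. For $3\le r\le6$, Appendix~\ref{app_explicit} shows $\beta_r<\gamma_r$.\qed

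\subsection{Proof for Theorem~\ref{thm_variable}}\label{app_variable}
Here $r=p$, and constants may also depend on $D$ and $c$. Regard $D,c,\varrho$ as functions of $s=1-x\in[0,2]$, so that $\Phi(t)=\int_0^t\varrho$. The quadratic form of $(p!)^{-2}\bG_L$ is
\[
Q(\ba)=\int_0^2\bigl(Du_\ba^2+cU_\ba^2\bigr)\,ds,\qquad U_\ba(s)=\int_s^2u_\ba .
\]
Let $\lambda_1$ and $\lambda_N$ be its extreme eigenvalues. Its kernel is nonnegative and nondecreasing in each knot, so the step-kernel comparison of Appendix~\ref{app_main} applies with the measure $\varrho\,ds$.

\medskip\noindent\emph{Lower bound.} Fix $\varepsilon>0$. We may assume $\lambda_N=\gamma_r((1+\varepsilon)h)^{2r-1}$ with $h>0$. Partition $(0,2]$ into finitely many intervals $I$ of length $\delta$, with $\delta$ so small that
\[
\sup_ID+2\delta\|c\|_\infty\le\bigl((1+\varepsilon)\varrho_I\bigr)^{2r-1},\qquad\varrho_I:=\inf_I\varrho .
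\]
If $u_\ba$ is supported in $I$, then $U_\ba^2\le\delta\|u_\ba\|^2$ everywhere. Hence $Q(\ba)\le((1+\varepsilon)\varrho_I)^{2r-1}\|u_\ba\|^2$, and so $\|u_\ba\|^2\ge\gamma_r(h/\varrho_I)^{2r-1}|\ba|^2$. By Lemma~\ref{lem_crowded}, any two knots $t_l\le t_{l'}$ in $I$ satisfy
\[
\Phi(t_{l'})-\Phi(t_l)\ge\varrho_I(t_{l'}-t_l)\ge h(l'-l-C_0).
\]
Summing over the intervals gives $\Phi(t_i)\ge h(i-m)$ for all $i$, with an integer $m$ independent of $N$ and of the knots.

For $N>m$, define $\ell\in(0,2]$ by $\Phi(\ell)=h(N-m)$. The intervals $\Phi^{-1}\bigl((h(i-m-1),h(i-m))\bigr)$, $m<i\le N$, have mass $h$ and lie to the left of the respective $t_i$. The comparison gives $h\lambda_1\ge\nu(\ell)$. Thus
\[
\kappa(\bG_L)\ge(1+\varepsilon)^{1-2r}(N-m)^{2r}\frac{\nu(\ell)}{\gamma_r\Phi(\ell)^{2r}} .
\]
Take the infimum over $\ell$, let $N\to\infty$, and then let $\varepsilon\to0$.

\medskip\noindent\emph{Upper bound.} Fix $\ell$, put $h=\Phi(\ell)/(T+N+1)$, and define the knots by $\Phi(t_i)=h(T+i)$. The comparison, now on the intervals of mass $h$ immediately to the right of the knots, gives $h\lambda_1\le\nu(\ell)$.

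Given $\ba$, take $F$ from Lemma~\ref{lem_interp} and set $f=F(\Phi/h)$. Then $f(t_i)=a_i$, and $f^{(j)}(0)=0$ for $j<r$. Since $\Phi\in C^r$,
\[
f^{(r)}=h^{-r}\varrho^rF^{(r)}(\Phi/h)+\sum_{1\le j<r}\cO(h^{-j})F^{(j)}(\Phi/h).
\]
Using $\varrho^{2r}/D=\Phi'$ and the bounds of Lemma~\ref{lem_interp}, we get
\[
\int_0^2\frac{|f^{(r)}|^2}{D}\,ds\le(1+\cO(h))\frac{h^{1-2r}}{\gamma_r}|\ba|^2 .
\]
By~\eqref{eq_taylor} and the Cauchy--Schwarz inequality, $|\ba|^4\le Q(\ba)\int_0^2|f^{(r)}|^2/D$. So $\lambda_N\ge(1-\cO(h))\gamma_rh^{2r-1}$, which gives the stated bound on $\kappa(\bG_L)$. Taking the infimum over $\ell$ completes the proof.\qed

\section{Explicit test vectors for $3\le r\le6$}\label{app_explicit}
The classical values of $\zeta(2r)$ give
\[
\gamma_3=\frac1{480},\qquad\gamma_4=\frac{17}{80640},\qquad\gamma_5=\frac{31}{4\cdot9!},\qquad\gamma_6=\frac{691}{8\cdot11!}.
\]
In each case we find $\ba$ with $\|u_\ba\|^2<\gamma_r|\ba|^2$ for the knots $t_i=i$.

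\medskip\noindent\emph{The cases $r=3,4$.} For $\theta>0$, let $P_\theta(x)$ be the coefficient of $z^{r-1}$ in $e^{xz}/(1+\theta e^z)$, and put
\[
E(\theta)=\int_0^1P_\theta(x)^2\,dx,\qquad J(\theta)=\int_0^1P_\theta(x)\frac{x^{r-1}}{(r-1)!}\,dx .
\]
The generating function gives $P_{1/\theta}(1-x)=(-1)^{r-1}\theta P_\theta(x)$. Hence $E(1/\theta)=\theta^2E(\theta)$, and differentiation gives $E'(1)=-E(1)$. Direct integration yields
\[
\begin{array}{c|c|c|c|c}
r&P_1(x)&E(1)&J(1)&K(1,1)\\\hline
3&(x^2-x)/4&1/480&-3/480&24/480\\
4&(4x^3-6x^2+1)/48&17/80640&-50/80640&320/80640
\end{array}
\]
In particular, $E(1)=\gamma_r$.

For $0<\theta<1$, the series $v=\sum_{i\ge1}(-\theta)^{i-1}\phi_i$ converges in $L^2(0,\infty)$. It satisfies $v(1-x)=P_\theta(x)$ for $0<x<1$ and $v(s+1)=-\theta v(s)$ for $s>0$. So $\|v\|^2=E(\theta)/(1-\theta^2)$. Let $\ba$ be the coefficient sequence of $v+\frac16\phi_1$. Then
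\[
\|u_\ba\|^2-\gamma_r|\ba|^2=\frac{E(\theta)-\gamma_r}{1-\theta^2}+\frac{J(\theta)-\gamma_r}3+\frac{K(1,1)-\gamma_r}{36}.
\]
As $\theta\uparrow1$, the first term tends to $\gamma_r/2$. The whole expression tends to $-7/(36\cdot480)$ for $r=3$ and to $-195/(36\cdot80640)$ for $r=4$. It is therefore negative for $\theta$ near $1$, and stays negative when $\ba$ is truncated at a large index.

\medskip\noindent\emph{The cases $r=5,6$.} For $r=5$ and $r=6$, respectively,
\[
9!\,\bA_3=\begin{bmatrix}70&1471&8236\\1471&35840&216512\\8236&216512&1377810\end{bmatrix},\qquad
11!\,\bA_2=\begin{bmatrix}252&10625\\10625&516096\end{bmatrix}.
\]
The vector $(100,-10,1)$ gives the first matrix the Rayleigh quotient $36770/10101<31/4$. The vector $(50,-1)$ gives the second the quotient $83596/2501<691/8$.

\end{document}
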